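# A Characterization of Polynomial Partial Elicitation with Value Queries for Convex Classes of Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The auctioneer in a combinatorial auction does not need to learn the bidders' valuations. It only needs an optimal allocation. We characterize when polynomially many value queries suffice for this task, for every convex class of valuation profiles: an optimal allocation is easy to find if and only if a proposed allocation is easy to check. If checking takes $k$ queries, then the best of $N$ feasible allocations can be found deterministically with $O(k^3\log N)$ queries. The bound does not depend on the size of the values, on the gaps between them, or on the dimension of the class, which is usually exponential.

We derive this from a theorem that holds for every approximation ratio. If a good allocation can be certified with $k$ queries given a $d$-dimensional hint that varies continuously with the profile, then one can be found with $O((d+1)k^2\log N)$ queries and no hint. Neither convexity nor continuity can be dropped. In particular, we give a convex class in which every profile has a certificate of four queries, while elicitation needs exponentially many.

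## 1 Introduction

In a combinatorial auction (CA), $n$ bidders compete for $m$ items, and a bidder may give a different value to each bundle. A valuation has $2^m$ entries, which is too many to report. In *preference elicitation* [6], the auctioneer (or *elicitor*) asks queries instead, and stops once it knows how to allocate the items. Nisan and Segal [19] proved that this takes exponential communication for unrestricted valuations. Efficient elicitation therefore depends on knowing in advance that the valuations belong to a restricted class.

Several such classes are known, each with its own algorithm [2, 21, 23]. Santi, Conitzer and Sandholm [21] asked what makes a class easy when the elicitor uses *value queries*, that is, when it asks bidders for the values of bundles. They defined a non-deterministic elicitor, which guesses the right queries, and showed that it can be exponentially more efficient than a deterministic one. They left open the problem of finding general sufficient conditions for efficient elicitation.

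Their results concern learning the valuations. In this paper we study the same question for the task of finding an optimal allocation, and we answer it for all convex classes.

### 1.1 Partial elicitation with value queries

Following [21], we speak of *full* elicitation when the valuations must be learned, and of *partial* elicitation when only an allocation is required. The two tasks can have very different complexities [2].

A class is *convex* if it contains the weighted averages of its members. The assumption is natural for risk-neutral bidders: if a valuation lies in the class in each of several states of the world, so does the expected valuation. Every class defined by linear equations and inequalities is convex. Examples are the submodular, supermodular, subadditive, superadditive and $k$-wise dependent valuations, and the interval and tree valuations of [21] with known order or tree. The XOS and coverage valuations also form convex classes. Gross substitutes and read-once formulas do not.

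Full elicitation of a convex class costs exactly its dimension (Proposition 1). Partial elicitation can be far cheaper. The supermodular valuations have exponential dimension, yet the items can be optimally divided between two supermodular bidders with polynomially many queries, by submodular function minimization [12].

The known results that turn verification into search do not cover this setting.

- For total Boolean functions, deterministic query complexity is at most quadratic in certificate complexity (see [3]). For finite concept classes, learning with membership queries is characterized by the extended teaching dimension [10]; see also [11]. These results need short certificates for all inputs, including those outside the class.
- For linear objectives over sets of 0/1 vectors, optimization is equivalent to testing optimality [22]. There the objective is known, and the reductions are free to modify it.
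- For convex classes that are also closed under $f\mapsto -f$, computing the maximum and locating it are known to be equivalent for deterministic algorithms (see [15]). Classes such as the supermodular valuations lack this symmetry.
- In statistical decision making, the sample complexity of convex model classes has been characterized up to polynomial factors [4, 8]. Convexity there refers to mixing the distributions of random observations, and does not cover exact answers.

For arbitrary classes no such result is possible. On the functions on the hypercube that have a single local optimum, a proposed optimum is easy to check, but finding it takes exponentially many queries [1].

### 1.2 Our contribution

Let $N\le (n+1)^m$ be the number of feasible allocations. Our results are the following.

• **Finding is polynomially equivalent to checking** (Theorem 2). If the optimality of a proposed allocation can be checked with $k$ value queries on a convex class, then an optimal allocation can be found with $O(k^3\log N)$ value queries. The checker may be adaptive, and may depend on the answers in an arbitrary, discontinuous way. The feasibility constraints are arbitrary. The class need not be closed under adding prices or removing items.

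• **Continuous hints can be removed** (Theorem 1). Suppose that an elicitor receives a $d$-dimensional hint that depends continuously on the profile, and then certifies an $\alpha$-optimal allocation with $k$ queries. On a convex class, $O((d+1)k^2\log N)$ queries achieve the same ratio $\alpha$ without the hint. Thus non-determinism gives only a polynomial advantage when the guess is continuous and of polynomial dimension.

• **Consequences** (Section 4). On a convex class, computing the optimal welfare is as hard as finding an optimal allocation, up to a polynomial. Every convex class in which allocations that no small trade can improve are optimal is easy to elicit. Outside auctions, Kolmogorov's strongly tree-submodular functions on binary trees [14] can be minimized with a number of evaluations that is logarithmic in the size of the trees. The bound in [14] is linear in this size.

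• **The hypotheses are needed** (Section 5). Without convexity, or without continuity of the hint, the gap can be exponential. The factor $\log N$ cannot be avoided.

Our algorithm repeatedly discards a fraction of the candidate allocations, and a fixed point theorem shows that suitable queries exist. Chen, Li and Yannakakis [5] and Haslebacher, Lill, Schnider and Weber [9] used this plan for contraction maps, where the geometry of a norm determines what a query discards. We have no given geometry, and a single query may discard nothing. Our main step is to run a whole family of adaptive algorithms against one adversary, in such a way that the answers vary continuously over the family. The gluing by partitions of unity follows the theory of continuous selections [17]. Measuring hints by their dimension, under a continuity condition, follows the theory of message spaces of Mount and Reiter [18].

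All our bounds concern the number of queries. We make no claim about the time needed to choose them.

## 2 Preliminaries

Let $I$ be the set of items, with $|I|=m$. A *query* is a pair $(i,S)$ consisting of a bidder and a bundle, and $U$ is the set of all queries. A *profile* is a non-negative vector $f\in\mathbb R^U$, where $f(i,S)$ is the value of $S$ to bidder $i$.

An *allocation* is a tuple $x=(x_1,\dots,x_n)$ of disjoint bundles. We fix an arbitrary set $X$ of feasible allocations, with $|X|=N\ge2$. The *welfare* of $x$ is

$$W_x(f)=\sum_{q\in U_x}f(q),\qquad\text{where } U_x=\{(i,x_i):1\le i\le n\}.$$

For $0<\alpha\le1$, we call $x$ *$\alpha$-optimal* at $f$ if $W_x(f)\ge\alpha W_y(f)$ for all $y\in X$. For $\alpha=1$ we say *optimal*.

A *class* $\mathbf C$ is a non-empty set of profiles, known to the elicitor. It need not be closed or bounded. A product of convex classes of valuations, one for each bidder, is a convex class of profiles, but we do not require a product structure.

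A *table* on $Q\subseteq U$ is the restriction $r=f|_Q$ of some $f\in\mathbf C$. We write $\mathbf C[r]$ for the set of profiles in $\mathbf C$ that extend $r$. The best welfare recorded in $r$ is

$$\theta(r)=\max\{W_x(r):x\in X,\ U_x\subseteq Q\},$$

with $\max\emptyset=-\infty$.

**Definition 1 (Rivals and certificates).** *Fix $\mathbf C$ and $\alpha$. An allocation $y\in X$ is a rival of the table $r$ if $\alpha W_y(g)>\theta(r)$ for some $g\in\mathbf C[r]$. The set of rivals is denoted $R(r)$. The table is a certificate if $R(r)=\emptyset$.*

A certificate thus exhibits an allocation, together with its values, and proves that it is $\alpha$-optimal.

An *algorithm* is a deterministic rule that chooses each query as a function of the earlier answers. It *certifies* $f$ if the table it collects on $f$ is a certificate.

**Definition 2 (Elicitation complexity).** *$D_\alpha(\mathbf C)$ is the least $k$ such that some algorithm with at most $k$ queries certifies every $f\in\mathbf C$. We write $D$ for $D_1$.*

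An algorithm that merely names an $\alpha$-optimal allocation $x$ obtains a certificate by also asking the $n$ queries in $U_x$. So $D_\alpha$ is the query complexity of partial elicitation, up to an additive $n$.

**Definition 3 (Checking and non-deterministic complexity).** *Let $\alpha=1$. The checking complexity $K(\mathbf C)$ is the least $k$ such that, for each $x\in X$, some algorithm $A_x$ with at most $k$ queries certifies every $f\in\mathbf C$ at which $x$ is optimal. The non-deterministic complexity $ND(\mathbf C)$ is the least $k$ such that every $f\in\mathbf C$ extends a certificate with at most $k$ entries.*

Nothing is required of $A_x$ when $x$ is not optimal. Clearly $ND(\mathbf C)\le K(\mathbf C)\le D(\mathbf C)$.

For comparison, we first record what happens in full elicitation.

**Proposition 1.** *Let $\mathbf C$ be convex, with an affine hull of dimension $e$. Full elicitation of $\mathbf C$ takes exactly $e$ queries in the worst case, both deterministically and non-deterministically.*

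*Proof.* Some $e$ coordinates determine each point of the affine hull. If $f$ is in the relative interior of $\mathbf C$, then fixing fewer than $e$ of its coordinates leaves a segment of $\mathbf C$ through $f$. □

The following lemma collects the two properties of rivals that we need.

**Lemma 1.** *(a) If the table $r'$ extends $r$, then $R(r')\subseteq R(r)$.*

*(b) Let $\mathbf C$ be convex, and let $r=\sum_i\lambda_i r_i$ be a convex combination of tables on the same set $Q$. Then $r$ is a table, and $\bigcap_iR(r_i)\subseteq R(r)$.*

*Proof.* For (a), we have $\mathbf C[r']\subseteq\mathbf C[r]$ and $\theta(r')\ge\theta(r)$.

In (b), $r$ is a table by convexity. If $Q$ contains no set $U_x$, then every allocation is a rival of $r$. Otherwise $\theta$ is a maximum of linear functions on $\mathbb R^Q$, so it is convex. Let $y$ be a rival of each $r_i$, as witnessed by $g_i$. Then $g=\sum_i\lambda_ig_i$ lies in $\mathbf C[r]$, and

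$$\alpha W_y(g)>\sum_i\lambda_i\theta(r_i)\ge\theta(r).\qquad\square$$

Besides the theorems of Carathéodory and Tietze, we use three standard facts.

- *Relative interiors* [20]. A non-empty convex set $V$ has a non-empty convex relative interior $\operatorname{ri}V$. If $f^\circ\in\operatorname{ri}V$, $g\in V$ and $0<\eta\le1$, then $(1-\eta)g+\eta f^\circ\in\operatorname{ri}V$.
- *Dimension* [7]. A compact subset $\Delta$ of a Euclidean space has covering dimension at most $d$ if and only if the following holds. For every finite open cover of $\Delta$ there is a second finite open cover such that the closure of each new set lies in an old set, and each point lies in at most $d+1$ of these closures. Compact subsets of $\mathbb R^d$ have this property. So do finite unions of polytopes of dimension at most $d$, in any Euclidean space.
- *Kakutani's theorem* [13]. Let $\Phi$ assign to each point of a non-empty compact convex subset of a Euclidean space a non-empty convex subset of that set. If $\Phi$ has a closed graph, then $p\in\Phi(p)$ for some $p$.

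## 3 Removing continuous hints

In this section $\mathbf C$ is convex and $\alpha$ is arbitrary. Certificates are always relative to the whole class $\mathbf C$.

**Definition 4 (Hint scheme).** *A $(d,k)$-hint scheme for a subset $\mathbf B\subseteq\mathbf C$ consists of:*

- *a compact subset $\Delta$ of a Euclidean space, of covering dimension at most $d$;*
- *a non-empty convex set $M(f)\subseteq\Delta$ of valid hints for each $f\in\mathbf B$, such that $\{(p,f):p\in M(f)\}$ is closed in $\Delta\times\mathbf B$;*
- *an algorithm $A_p$ with at most $k$ queries for each $p\in\Delta$, which certifies every $f\in\mathbf B$ with $p\in M(f)$.*

The basic case is $M(f)=\{\pi(f)\}$ for a continuous map $\pi:\mathbf B\to[0,1]^d$. The hint may depend on all entries of $f$. Sets of hints allow for objects that need not be unique, such as equilibrium prices. The dependence of $A_p$ on $p$ is arbitrary.

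The following theorem says that the elicitor can do without the hint.

**Theorem 1.** *If a convex class $\mathbf C$ has a $(d,k)$-hint scheme, then*

$$D_\alpha(\mathbf C)\le(d+1)\,k\,\bigl(\lfloor(k+1)\ln N\rfloor+1\bigr).$$

Conversely, an algorithm with $k$ queries that certifies every profile is a $(0,k)$-hint scheme. So, for every $\alpha$, polynomial elicitation of a convex class is equivalent to the existence of a hint scheme with polynomial $d$ and $k$.

The algorithm, which we call RivalElim, is shown in Figure 1. It uses only the numbers $d$ and $k$, and not the scheme itself.

> **Algorithm RivalElim**
>
> 0. let $r$ be the empty table
> 1. while $R(r)\ne\emptyset$, repeat steps 2 and 3
> 2. among all algorithms with $(d+1)k$ further queries, choose one that minimizes the largest number of rivals left, over the profiles in $\mathbf C[r]$
> 3. run it, and add the answers to $r$
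> 4. output an allocation whose values are recorded in $r$ and whose welfare is $\theta(r)$

Figure 1: The elicitation algorithm.

Its analysis rests on the following statement, which we prove in Sections 3.1–3.3.

**Proposition 2.** *Let $r_0$ be a table with $\rho\ge1$ rivals, and let $V=\mathbf C[r_0]$. If $\operatorname{ri}V$ has a $(d,k)$-hint scheme, then some algorithm with $(d+1)k$ further queries eliminates at least $\rho/(k+1)$ rivals on every $f\in V$.*

The proof is by contradiction. If the proposition fails, an adversary can answer $(d+1)k$ queries while losing few rivals. We show that even mixtures of its answers never form a certificate with $k$ entries. From such mixtures we build a continuous map that sends each hint to a profile for which that hint is invalid. Kakutani's theorem rules out such a map.

### 3.1 The adversary

Let $Q_0$ be the domain of $r_0$, and put $L=(d+1)k$. Call a table $r$ that extends $r_0$ *poor* if

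$$|R(r_0)\setminus R(r)|<\frac{\rho}{k+1}.$$

Assume that Proposition 2 fails. Then every algorithm that starts from $r_0$ and asks $L$ queries ends with a poor table on some profile in $V$. Repeated queries are allowed throughout. For a sequence of queries $\tau$, let $Q_\tau$ consist of $Q_0$ and the entries of $\tau$.

**Lemma 2.** *There are profiles $h_\tau\in\operatorname{ri}V$, one for each $\tau\in U^L$, such that:*

*(a) if $\tau$ and $\tau'$ have the same first $j$ entries, then $h_\tau$ and $h_{\tau'}$ agree on these $j$ queries;*

*(b) the table $h_\tau|_{Q_\tau}$ is poor.*

*Proof.* Call a table that extends $r_0$ *$j$-stuck* if every algorithm that starts from it and asks $j$ more queries ends with a poor table on some consistent profile. By assumption, $r_0$ is $L$-stuck.

If $r$ is $(j+1)$-stuck and $q\in U$, then some answer to $q$ extends $r$ to a $j$-stuck table. Otherwise the elicitor could ask $q$ and then, whatever the answer, force a table that is not poor in $j$ more queries.

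We can therefore choose, recursively, an $(L-j)$-stuck table $r_\sigma$ on $Q_\sigma$ for each $\sigma\in U^j$ with $j\le L$, so that $r_\sigma$ extends the tables of the prefixes of $\sigma$. For $\tau\in U^L$, the table $r_\tau$ is poor. Any choice of $h_\tau\in\mathbf C[r_\tau]$ now satisfies (a) and (b).

It remains to move these profiles into $\operatorname{ri}V$. For each $\tau\in U^L$ and each $y\in R(r_\tau)$, fix $g_{\tau,y}\in\mathbf C[r_\tau]$ with $\alpha W_y(g_{\tau,y})>\theta(r_\tau)$. Fix $f^\circ\in\operatorname{ri}V$, and let $Tg=(1-\eta)g+\eta f^\circ$. The finitely many strict inequalities

$$\alpha W_y(Tg_{\tau,y})>\theta\bigl((Th_\tau)|_{Q_\tau}\bigr)$$

hold for $\eta=0$. By continuity, they all hold for some $\eta\in(0,1]$.

The map $T$ sends $V$ into $\operatorname{ri}V$, and it preserves the agreement of two profiles on a query. So every rival of $r_\tau$ is a rival of $(Th_\tau)|_{Q_\tau}$. The profiles $Th_\tau$ have all the required properties. □

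For $0\le j\le L$ and $Q\subseteq U$, define

$$G_j(Q)=\operatorname{conv}\bigl\{h_\tau:\ Q\subseteq\{\tau_1,\dots,\tau_j\}\bigr\},\qquad H=G_0(\emptyset).$$

Thus $G_j(Q)$ consists of the mixtures of plays in which $Q$ was asked during the first $j$ steps. Each $G_j(Q)$ is a compact convex subset of $H$, possibly empty, and $H\subseteq\operatorname{ri}V$.

**Lemma 3.** *(a) If $Q\subseteq Q'$, then $G_j(Q')\subseteq G_j(Q)$.*

*(b) Let $f\in G_j(Q)$, let $E\subseteq U$ with $|E|\le\ell$, and let $j+\ell\le L$. Then some $f'\in G_{j+\ell}(Q\cup E)$ agrees with $f$ on $Q$.*

*(c) If $f\in G_j(Q)$ and $|Q|\le k$, then $f|_Q$ is not a certificate.*

*Proof.* Part (a) follows from the definition.

For (b), write $f=\sum_\tau\lambda_\tau h_\tau$, where each $\tau$ contains $Q$ among its first $j$ entries. Replace each $\tau$ by a sequence $\tau'$ that has the same first $j$ entries and contains $E$ among the next $\ell$. By Lemma 2(a), the profile $f'=\sum_\tau\lambda_\tau h_{\tau'}$ agrees with $f$ on $Q$.

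For (c), apply Carathéodory's theorem in $\mathbb R^Q$. It writes $f|_Q$ as a convex combination of at most $k+1$ tables $h_\tau|_Q$ with $Q\subseteq Q_\tau$. All profiles in $H$ extend $r_0$. Hence $f|_{Q_0\cup Q}$ is the same combination of the tables $h_\tau|_{Q_0\cup Q}$.

These tables are poor, by Lemmas 2(b) and 1(a). Together they eliminate fewer than $\rho$ rivals of $r_0$, so they have a common rival. By Lemma 1, it is a rival of $f|_{Q_0\cup Q}$, and hence of $f|_Q$. □

### 3.2 Defeating all the hints at once

The next lemma is the main step. We run all the algorithms $A_p$ together, one query at a time. At each step we choose a new cover of $\Delta$, so that at most $d+1$ new queries have to be answered near any point. This keeps the cost of $k$ steps at $(d+1)k$, although the algorithms may branch at every step.

**Lemma 4.** *There is a continuous map $s:\Delta\to H$ such that $p\notin M(s(p))$ for every $p\in\Delta$.*

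*Proof.* Write $G^j(Q)$ for $G_{(d+1)j}(Q)$, and $Q+q$ for $Q\cup\{q\}$. We may assume that each $A_p$ asks exactly $k$ queries.

*Step 1: the positions to avoid.* For $0\le j\le k$ and $|Q|\le j$, define $Z_j(Q)\subseteq\Delta\times G^j(Q)$ by downward induction on $j$. A pair $(p,f)\in\Delta\times G^j(Q)$ belongs to $Z_j(Q)$ under the following condition:

- for $j=k$, if $p\in M(f)$;
- for $j<k$, if for every $q\in U$ there is a profile $f'$ with $f'|_Q=f|_Q$ and $(p,f')\in Z_{j+1}(Q+q)$.

These sets are compact. For $j=k$, this holds because the graph of $M$ is closed and $H$ is a compact subset of $\operatorname{ri}V$. For $j<k$, the condition for each $q$ says that $(p,f|_Q)$ lies in the projection

$$Y_j(Q,q)=\bigl\{(p,f'|_Q):(p,f')\in Z_{j+1}(Q+q)\bigr\},$$

which is compact by induction.

We claim that $Z_0(\emptyset)$ is empty. Suppose that $(p,f_0)\in Z_0(\emptyset)$, and run $A_p$. When it asks its $j$-th query $q_j$, choose a profile $f_j$ that agrees with $f_{j-1}$ on $q_1,\dots,q_{j-1}$ and satisfies

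$$(p,f_j)\in Z_j(\{q_1,\dots,q_j\}).$$

Such a profile exists by the definition of $Z_{j-1}$. Give the answer $f_j(q_j)$.

All $k$ answers agree with $f_k$, so this is the run of $A_p$ on $f_k$. Let $Q=\{q_1,\dots,q_k\}$. Since $p\in M(f_k)$, the table $f_k|_Q$ is a certificate. But $f_k\in G^k(Q)$, which contradicts Lemma 3(c). This proves the claim.

*Step 2: the invariant.* For $j=0,\dots,k$ we construct a continuous map $s_j:\Delta\to H$, a finite indexed open cover $\mathcal O_j$ of $\Delta$, and a set $Q_O$ of at most $j$ queries for each $O\in\mathcal O_j$. Writing

$$Q^j(p)=\bigcup\{Q_O:p\in O\in\mathcal O_j\},$$

we require that, for every $p\in\Delta$,

$$s_j(p)\in G^j(Q^j(p)),\tag{1}$$

$$(p,s_j(p))\notin Z_j(Q_O)\quad\text{whenever }p\in O\in\mathcal O_j.\tag{2}$$

For $j=0$, take $\mathcal O_0=\{\Delta\}$, $Q_\Delta=\emptyset$, and any constant map into $H$. Then (1) is trivial, and (2) holds by Step 1.

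*Step 3: the next cover.* Suppose that stage $j<k$ has been constructed. For $O\in\mathcal O_j$ and $q\in U$, the set

$$O^q=\bigl\{p\in O:\ (p,s_j(p)|_{Q_O})\notin Y_j(Q_O,q)\bigr\}$$

is open. If $p\in O$, then $s_j(p)\in G^j(Q_O)$ by (1) and Lemma 3(a). So (2) and the definition of $Z_j$ show that $p\in O^q$ for some $q$. Hence the sets $O^q$ cover $\Delta$.

Since $\Delta$ has dimension at most $d$, there is a finite open cover $\mathcal O_{j+1}$ with two properties:

- every point lies in at most $d+1$ of the closures $\overline P$, for $P\in\mathcal O_{j+1}$;
- for each $P\in\mathcal O_{j+1}$, we can fix $O(P)\in\mathcal O_j$ and $q(P)\in U$ with $\overline P\subseteq O(P)^{q(P)}$.

Put $Q_P=Q_{O(P)}+q(P)$.

For each $P$, the compact set $\{(p,s_j(p)|_{Q_{O(P)}}):p\in\overline P\}$ is disjoint from the compact set $Y_j(Q_{O(P)},q(P))$. So there is an $\varepsilon>0$ such that, for all $P\in\mathcal O_{j+1}$, $p\in\overline P$ and $f\in H$,

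$$|f(q)-s_j(p)(q)|<\varepsilon\ \text{ for all }q\in Q_{O(P)}\quad\Longrightarrow\quad(p,f)\notin Z_{j+1}(Q_P).\tag{3}$$

*Step 4: the next map.* For $a\in\Delta$, let $E(a)=\{q(P):a\in\overline P\}$. This set has at most $d+1$ elements. By (1) and Lemma 3(b), there is a profile

$$f_a\in G^{j+1}\bigl(Q^j(a)\cup E(a)\bigr)$$

that agrees with $s_j(a)$ on $Q^j(a)$.

Choose an open neighborhood $\Omega_a$ of $a$ that misses every $\overline P$ not containing $a$, and on which $\|s_j(p)-s_j(a)\|_\infty<\varepsilon$. Finitely many of these neighborhoods cover $\Delta$. Let $(\psi_a)$ be a partition of unity subordinate to them, and define the continuous map

$$s_{j+1}(p)=\sum_a\psi_a(p)\,f_a.$$

Suppose that $p\in P\in\mathcal O_{j+1}$ and $\psi_a(p)>0$. Then $\Omega_a$ meets $P$, so $a\in\overline P\subseteq O(P)$. It follows that

$$Q_{O(P)}\subseteq Q^j(a)\qquad\text{and}\qquad q(P)\in E(a).\tag{4}$$

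Applying (4) to all the sets $P$ that contain $p$, we get $Q^{j+1}(p)\subseteq Q^j(a)\cup E(a)$. By Lemma 3(a), every $f_a$ with $\psi_a(p)>0$ lies in the convex set $G^{j+1}(Q^{j+1}(p))$. This proves (1) at stage $j+1$.

By (4) again, every such $f_a$ equals $s_j(a)$ on $Q_{O(P)}$. So it is within $\varepsilon$ of $s_j(p)$ on these queries, and the same is true of the average $s_{j+1}(p)$. Now (3) proves (2) at stage $j+1$.

*Step 5: conclusion.* Let $s=s_k$. Given $p$, choose $O\in\mathcal O_k$ containing $p$. By (1) and Lemma 3(a), we have $s(p)\in G^k(Q_O)$. By (2), we have $(p,s(p))\notin Z_k(Q_O)$. The definition of $Z_k$ gives $p\notin M(s(p))$. □

### 3.3 The fixed point

*Proof of Proposition 2.* Suppose that the proposition fails, and take the map $s$ of Lemma 4. Extend it to a continuous map $\hat s:\operatorname{conv}\Delta\to H$, by applying Tietze's theorem to each coordinate and then projecting to the nearest point of $H$.

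The correspondence $p\mapsto M(\hat s(p))$ on the compact convex set $\operatorname{conv}\Delta$ has non-empty convex values and a closed graph. By Kakutani's theorem, $p\in M(\hat s(p))$ for some $p$. This point lies in $\Delta$, so $\hat s(p)=s(p)$. This contradicts Lemma 4. □

*Proof of Theorem 1.* A hint scheme for $\mathbf C$ restricts to a hint scheme for each of its subsets. So Proposition 2 applies in every iteration of RivalElim. After $t$ iterations, at most

$$N\Bigl(1-\frac1{k+1}\Bigr)^t\le Ne^{-t/(k+1)}$$

rivals are left. This is less than $1$ for $t=\lfloor(k+1)\ln N\rfloor+1$. Each iteration asks at most $(d+1)k$ queries. □

Santi, Conitzer and Sandholm proved that, in full elicitation, the cost of a union of classes is essentially at most the sum of their costs [21, Theorem 5]. Theorem 1 gives a union theorem in which the number of classes does not appear.

**Corollary 1.** *Let a convex class $\mathbf C$ be the union of relatively open subsets $\mathbf C_1,\dots,\mathbf C_t$, with each profile in at most $d+1$ of them. Suppose that, for each $i$, an algorithm $A_i$ with at most $k$ queries certifies (relative to $\mathbf C$) every profile in $\mathbf C_i$. Then the bound of Theorem 1 holds, whatever the value of $t$.*

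*Proof.* Let $\pi(f)$ be the probability vector whose $i$-th entry is proportional to $\min\{1,\operatorname{dist}(f,\mathbf C\setminus\mathbf C_i)\}$. Then $\pi$ is a continuous map into the union $\Delta$ of the faces of dimension at most $d$ of the simplex. For $p\in\Delta$, let $A_p=A_i$ for some $i$ with $p_i>0$. With $M(f)=\{\pi(f)\}$, this is a $(d,k)$-hint scheme. □

## 4 Characterizing poly-query partial elicitation

In this section $\alpha=1$. We would like to use the optimal allocation itself as the hint. It changes discontinuously, so we replace it by the set of lotteries over optimal allocations. There may be exponentially many tied allocations, but the following lemma shows that short certificates limit the dimension of the ties.

**Lemma 5.** *Let $V\subseteq\mathbf C$ be convex, with affine hull $\mathcal A$, and let $w_x$ be the restriction of $W_x$ to $\mathcal A$. If $f\in\operatorname{ri}V$, then the set of functions $\{w_x:x\text{ is optimal at }f\}$ has affine dimension at most $ND(\mathbf C)$.*

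*Proof.* Let $f|_Q$ be a certificate with $|Q|\le ND(\mathbf C)$. Then $\theta=\theta(f|_Q)$ is the optimal welfare at $f$. The affine space

$$\mathcal A'=\{g\in\mathcal A:g|_Q=f|_Q\}$$

has codimension at most $|Q|$ in $\mathcal A$. Since $f\in\operatorname{ri}V$, some neighborhood of $f$ in $\mathcal A'$ is contained in $V$.

Let $x$ be optimal at $f$. It is not a rival of $f|_Q$, so $w_x\le\theta$ on this neighborhood, with equality at $f$. An affine function with a local maximum is constant, so $w_x=\theta$ on $\mathcal A'$. The affine functions on $\mathcal A$ that equal $\theta$ on $\mathcal A'$ form an affine space of dimension at most $|Q|$. □

We can now prove the characterization.

**Theorem 2.** *Let $\mathbf C$ be convex, and let $k=K(\mathbf C)$ and $c=ND(\mathbf C)\le k$. Then*

$$k\ \le\ D(\mathbf C)\ \le\ (c+1)\,k\,\bigl(\lfloor(k+1)\ln N\rfloor+1\bigr).$$

*In particular, $D(\mathbf C)=O(k^3\log N)=O(k^3m\log(n+1))$.*

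*Proof.* The lower bound follows from the definitions. For the upper bound, let $r_0$ be any table and let $V=\mathbf C[r_0]$. We construct a $(c,k)$-hint scheme for $\operatorname{ri}V$. Proposition 2 then applies in every iteration of RivalElim with $d=c$, and the count in the proof of Theorem 1 gives the bound.

With the notation of Lemma 5, let $\Pi=\operatorname{conv}\{w_x:x\in X\}$. This is a polytope in the finite-dimensional space of affine functions on $\mathcal A$. Let $\Delta$ be the union of its faces of dimension at most $c$, counting $\Pi$ itself as a face. For $f\in\operatorname{ri}V$, put

$$M(f)=\{w\in\Pi:\ w(f)\ge W_y(f)\text{ for all }y\in X\}.$$

This is the face of $\Pi$ on which the linear functional $w\mapsto w(f)$ is largest. It is the convex hull of the functions $w_x$ with $x$ optimal at $f$. So it is non-empty and convex, and it is contained in $\Delta$ by Lemma 5. The graph of $M$ is closed, because it is defined by weak inequalities between continuous functions.

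For each $w\in\Delta$, fix a convex combination $w=\sum_x\lambda_xw_x$ and an allocation $x(w)$ with $\lambda_{x(w)}>0$. Let $A_w$ be the algorithm $A_{x(w)}$ of Definition 3. If $w\in M(f)$, then every allocation with a positive coefficient is optimal at $f$. Hence $A_w$ certifies $f$. □

The characterization extends to unions of polynomially many convex classes. In the next statement we consider a family of auctions, and "polynomial" means polynomial in $n$ and $m$.

**Corollary 2.** *Let $\mathbf C$ be convex, or a union of polynomially many convex classes. If one of the following tasks can be done deterministically with polynomially many value queries, then all of them can:*

*(a) finding an optimal allocation;*

*(b) computing the optimal welfare;*

*(c) deciding whether a given allocation is optimal.*

*Proof.* With $n$ more queries, an algorithm for (a) solves (b), and an algorithm for (b) solves (c).

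Suppose that (c) takes $k'$ queries. If $x$ is optimal, then the answers imply that it is optimal at every consistent profile in $\mathbf C$. Adding the queries in $U_x$ gives a certificate, so $K(\mathbf C)\le k'+n$.

Write $\mathbf C=\bigcup_j\mathbf C_j$ with each $\mathbf C_j$ convex. Then $K(\mathbf C_j)\le K(\mathbf C)$. Run the algorithm of Theorem 2 for each $\mathbf C_j$, and abandon a run if its answers are inconsistent with $\mathbf C_j$. Every completed run returns a feasible allocation together with its true welfare. The run for a class that contains the true profile returns an optimal one. So the best of the returned allocations is optimal. □

A certificate contains the values of the winning bundles. Hence, if checking is easy both in the given market and in the $n$ markets with one bidder excluded, then $n+1$ runs of RivalElim also determine the VCG payments.

The simplest checkers test local optimality. Say that $\mathbf C$ is *$t$-local* if, at each of its profiles, every feasible allocation that is not optimal is beaten by a feasible allocation in which each bidder's bundle differs in at most $t$ items.

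**Corollary 3.** *If $\mathbf C$ is convex and $t$-local, then $D(\mathbf C)=O\bigl(n^3(m+1)^{3t+1}\log(n+1)\bigr)$.*

*Proof.* To check $x$, ask each bidder $i$ about all the bundles that differ from $x_i$ in at most $t$ items. If $x$ is optimal, then it is locally optimal, and therefore optimal, at every consistent profile. So $K(\mathbf C)\le n(m+1)^t$, and Theorem 2 applies. □

Thus the exponential lower bound for functions with a single local optimum [1] has no counterpart within a convex class.

The proof of Theorem 2 uses only that $U$ and $X$ are finite, and that each $W_x$ is a linear function of the coordinates in $U_x$. It does not use non-negativity. Taking $U=X$ and $W_x(f)=-f(x)$, we obtain the same theorem for minimizing a function from any convex class of real functions on a finite set. We give one application.

Let $T_1,\dots,T_e$ be rooted trees in which each node has at most two children. For two nodes $a,b$ of a tree, let $a\sqcap b$ and $a\sqcup b$ be the middle nodes of the path between them, with $a\sqcap b$ the one nearer to the root. They coincide if the path has even length. A function $f:T_1\times\dots\times T_e\to\mathbb R$ is *strongly tree-submodular* if

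$$f(x)+f(y)\ge f(x\sqcap y)+f(x\sqcup y)$$

for all $x,y$, where the operations act on each coordinate. Kolmogorov [14] minimizes such functions with $\operatorname{poly}(e)\cdot\max_i|T_i|$ evaluations.

**Corollary 4.** *A strongly tree-submodular function on a product of $e$ binary trees can be minimized with $\operatorname{poly}(e)\cdot\log(1+\max_i|T_i|)$ evaluations.*

*Proof.* The class is convex. By [14, Proposition 2], a point $x$ is a global minimum if it is a minimum in each of two neighborhoods. In the first, each coordinate either stays or moves to its parent. In the second, each coordinate either stays or moves to a child.

As observed in [14], these are a submodular minimization problem and a bisubmodular minimization problem (over a signed ring family), in at most $e$ variables. Both can be solved with $\operatorname{poly}(e)$ evaluations [12, 16]. So the checking complexity is polynomial in $e$, and Theorem 2 applies with $\ln N=\sum_i\ln|T_i|$. □

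Kolmogorov's bound also holds for the running time, whereas ours concerns evaluations only.

## 5 Limits of the characterization

In this section we show that the hypotheses of Theorems 1 and 2 are needed. The examples have two bidders with monotone valuations, all allocations are feasible, and $\alpha=1$.

Let $m\ge4$ be even. Let $\mathcal S$ be the family of bundles of size $m/2$, and let $\nu=|\mathcal S|\ge2^m/(m+1)$. As in the lower bound of Nisan and Segal [19], we place all the uncertainty on these bundles. Each vector $v\in[0,1]^{\mathcal S}$ defines a profile as follows.

- Bidder 1 has value $0$, $v(S)$ or $1$ for $S$, according to whether $|S|$ is less than, equal to or greater than $m/2$.
- Bidder 2 has value $1$ for the bundles with at least $m/2$ items, and $0$ for the others.

For $S\in\mathcal S$, the allocation $(S,I\setminus S)$ has welfare $1+v(S)$. All other allocations have welfare at most $1$. So for $v\ne0$ the optimal allocations correspond to the largest entries of $v$. The profile is an affine function of $v$, so a convex set of vectors defines a convex class.

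The first example is the usual class with one hidden bundle. It shows that convexity is needed in both theorems.

**Proposition 3.** *There is a class with $K(\mathbf C)\le2$ and with a $(0,2)$-hint scheme, for which $D(\mathbf C)\ge\nu-1$.*

*Proof.* Let $v$ range over the unit vectors. The two values of the optimal allocation form a certificate, so $K(\mathbf C)\le2$. The class is finite, so the name of this allocation is a continuous hint in a space of dimension $0$. After $\nu-2$ entries of $v$ have been reported as $0$, two profiles with different unique optima remain. □

The second example shows that short certificates are not enough, even on a convex class. So $K$ cannot be replaced by $ND$ in Theorem 2, and continuity cannot be dropped from Theorem 1.

**Theorem 3.** *There is a convex class with $ND(\mathbf C)\le4$ and $D(\mathbf C)\ge\nu/2-2$.*

*Proof.* Let $\mu=\nu/2-1$ and $\gamma=(\mu-1)/(2\mu)$. Choose distinct bundles $S_0,S_1,\dots,S_\mu,S'_1,\dots,S'_\mu$ in $\mathcal S$. Consider the vectors $v\in[0,1]^{\mathcal S}$ that vanish outside these bundles and satisfy

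$$v(S_0)=\tfrac12,\qquad v(S_i)\le\tfrac12\quad(1\le i\le\mu),\qquad\frac1\mu\sum_{i=1}^\mu v(S_i)\le\gamma,$$

$$v(S'_j)\le\tfrac12+v(S_i)-\gamma\qquad(1\le i,j\le\mu,\ i\ne j).$$

The constraints are linear, so the class is convex.

For every such $v$ there is an $i\ge1$ with $v(S_i)\le\gamma$. This one answer proves that $v(S'_j)\le\frac12$ for all $j\ne i$. So one of $S_0$ and $S'_i$ maximizes $v$. We obtain a certificate by asking bidder 1 about $S_0$, $S_i$ and $S'_i$, and asking bidder 2 about the complement of the better of $S_0$ and $S'_i$.

For the lower bound, define vectors $v^1,\dots,v^\mu$ by

$$v^j(S_j)=0,\qquad v^j(S'_j)=\frac12+\frac1{2\mu},$$

and by $v^j(S_i)=\frac12$ and $v^j(S'_i)=0$ for the other indices $i$. The average of $v^j(S_1),\dots,v^j(S_\mu)$ is $\gamma$, and $\frac12-\gamma=\frac1{2\mu}$. So $v^j$ satisfies all the constraints, and its unique maximizer is $S'_j$.

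Let an adversary answer $\frac12$ on every $S_i$ and $0$ on every $S'_i$. Each query rules out at most one of the vectors $v^j$. After $\mu-2$ queries two of them remain, and they have different unique optima. Hence $D(\mathbf C)\ge\mu-1$. □

In this class the index $i$ is a hint of fewer than $m$ bits, and it reduces the cost from exponential to four queries. By Theorem 1, any $(d,k)$-hint scheme for the class has $d$ or $k$ exponential in $m$.

The last example shows that the dependence on $N$ in Theorem 2 is optimal when $k$ is constant. It is the standard lower bound for searching a concave sequence.

**Proposition 4.** *There is a convex class with $K(\mathbf C)\le4$ and $D(\mathbf C)\ge\log_2(\nu+1)-1=\Omega(\log N)$.*

*Proof.* Number the bundles of $\mathcal S$ from $1$ to $\nu$, and let $v$ range over the concave sequences with entries in $[\frac12,1]$. To check an index, ask bidder 1 about it and its neighbors, and ask bidder 2 about the complementary bundle.

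The adversary maintains an interval $J$ of indices that have not been asked, and a sequence $v$ with entries in $(\frac12,1)$ that agrees with its answers. The maximizers of $v$ are exactly the indices in $J$. Wherever the second difference of $v$ is defined, it is negative, except strictly between the endpoints of $J$, where it is zero. Initially $v$ is constant and $J=\{1,\dots,\nu\}$.

The adversary can replace $J$ by any non-empty subinterval $J'$. To do so, it subtracts $\delta\operatorname{dist}(i,J')^2$ from $v(i)$ for each $i\in J$. For small $\delta>0$, this preserves the invariant and the earlier answers.

When an index of $J$ is asked and $|J|\ge2$, the adversary passes to the longer side of that index and then answers. This reduces $|J|+1$ by a factor of at most two. As long as $|J|\ge2$, any index of $J$ can still be made the unique maximizer, so the elicitor cannot stop. The bound follows, and it is $\Omega(\log N)$ because $N=3^m$. □

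## 6 Conclusions and future research

We have shown that a convex class admits partial elicitation with polynomially many value queries exactly when a proposed allocation can be checked with polynomially many value queries. To prove that such a class is easy, it is enough to find a test for optimality. If the class is hard, then there is a single allocation whose optimality is hard to decide. For every approximation ratio, we have also shown that deterministic elicitation is polynomially equivalent to non-deterministic elicitation with a continuous guess.

Several questions remain open. We do not know the right exponent of $k$ in Theorem 2, or whether a randomized checker always yields a randomized elicitor. Our argument mixes the adversary's answers linearly, so it does not cover demand queries. It also leaves out non-convex classes such as gross substitutes, and it does not address the questions of [21] on the full elicitation of arbitrary classes. Finally, it would be useful to know for which classes the queries of RivalElim can be chosen in polynomial time.
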